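\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\spec}{spec}

\title{Long Homotopy Paths for $\ell_1$-Minimization with
$\ell_\infty$-Constraints in the Walsh--Hadamard and Cosine Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-\textsc{Houdini} algorithm of Brauer, Lorenz and Tillmann follows
the solution path of $\min\norm{x}_1$ subject to $\norm{Ax-b}_\infty\le\delta$.
It is known to need exponentially many iterations for specially designed
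matrices. We show that no such design is necessary. If $A$ is the
Walsh--Hadamard matrix of order $N$, then the worst case over $b$ is
$2^{\Theta(N)}$ iterations, even for integer vectors $b$ with entries bounded by
$N^2$. For the same matrix, the paths of the Lasso and the Dantzig selector have
at most $N$ break points. For the orthonormal discrete cosine basis and real
data, we prove a lower bound of $2^{N^{1/3-o(1)}}$ iterations for infinitely many
odd $N$. Both bounds count break points of the optimal value, so they apply to
every method that visits these points. They are asymptotic, and the constants in
the exponents are very small.
\end{abstract}

\section{Introduction}

For $A\in\R^{m\times n}$, $b\in\R^m$ and $\delta\ge0$, consider the sparse
approximation problem
\begin{equation}\label{eq:P}\tag{P$_\delta$}
 v(\delta):=\min_{x\in\R^n}\ \norm{x}_1\quad\text{s.t.}\quad
 \norm{Ax-b}_\infty\le\delta .
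\end{equation}
Brauer, Lorenz and Tillmann \cite{BLT} solve it by a primal-dual homotopy
method, $\ell_1$-\textsc{Houdini}, which lowers the bound from $\norm{b}_\infty$
to a target value. They prove that the method makes progress in each iteration
and terminates, and they report that it is particularly fast when the solutions
are sparse.

One of their motivations is \emph{sparse dequantization}. There, $b$ is a rounded
signal, and the columns of $A$ form a basis in which the original signal is
sparse, for instance a cosine basis in the case of speech \cite{BGL}. Thus $A$ is
a fixed orthogonal transform, and only $b$ varies. This seems the most promising
setting in which to strengthen finite termination to a polynomial bound. Indeed,
if $A$ is orthogonal, then the Lasso and the Dantzig selector,
\[
 \min_x\ \delta\norm{x}_1+\tfrac12\norm{Ax-b}_2^2
 \qquad\text{and}\qquad
 \min_x\ \norm{x}_1\ \ \text{s.t.}\ \ \norm{A^\top(Ax-b)}_\infty\le\delta,
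\]
are both solved by soft thresholding of $A^\top b$, and their paths have at most
$n$ break points.

We show that no polynomial bound exists for \eqref{eq:P} in two of the most
common bases.
\begin{itemize}
\item For the \emph{Walsh--Hadamard matrix} of any sufficiently large order $N$
(a power of two), there is a vector $b\in\Z^N$ with $\norm{b}_\infty\le N^2$ on
which the algorithm needs $2^{\Omega(N)}$ iterations. This is optimal up to the
constant in the exponent (Theorem~\ref{thm:H}).
\item For the same matrix and any sufficiently large power of two $k\le N$, the
algorithm can need $2^{\Omega(k)}$ iterations although all solutions on the path
are supported on one set of $k$ coordinates (Corollary~\ref{cor:sparse}).
\item For the \emph{discrete cosine basis} (DCT-II) and infinitely many odd $N$,
there is a real vector $b$ on which the algorithm needs at least
$2^{N^{1/3-o(1)}}$ iterations to reach $\delta=0$ (Theorem~\ref{thm:D}).
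\end{itemize}

Since we may choose neither the matrix nor the objective, a long path has to be
found inside the given transform. We do so in two steps. First, we embed a linear
program with many break points into an $\ell_1$-approximation problem in which
some Fourier coefficients are free and all others are prescribed. In
\eqref{eq:P}, however, every coefficient may move by $\delta$. Therefore, in a
second step, we use half of the variables for a \emph{mask}, which absorbs this
motion at the coefficients that must stay fixed.

Section~\ref{sec:prelim} relates iterations to break points and introduces the
linear program. Sections~\ref{sec:H} and~\ref{sec:D} treat the two bases, and
Section~\ref{sec:concl} discusses consequences and limitations.

\subsection{Related Work}

\subsubsection{Worst-Case Homotopy Paths}
Exponential lower bounds for parametric linear programming are classical, see
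\cite{Murty}, and are closely related to the Klee--Minty cube \cite{KM}. Mairal
and Yu \cite{MY} proved that the Lasso path has exactly $(3^n+1)/2$ segments in
the worst case. The results closest to ours are those of Brauer \cite{Brauer},
see also Brauer and Lorenz \cite{BL}: the iteration count of
$\ell_1$-\textsc{Houdini} is at most exponential in $m+n$, and it is exponential
in $n$ on adversarial instances. In all these lower bounds, the matrix is part of
the construction. For example, the matrices in \cite{MY} are triangular with
rapidly decreasing column norms. We do not improve the base of these
exponentials. Rather, we show that exponential growth persists for a prescribed
matrix of condition number one and data with $O(\log N)$ bits per entry. We are
not aware of an earlier superpolynomial lower bound for \eqref{eq:P} with any
family of orthogonal matrices.

\subsubsection{Folding and Embedding}
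The linear program in Section~\ref{sec:fold} is not new in substance. It is a
homogeneous variant of the sawtooth approximation of the parabola used by Yarotsky
\cite{Yar} and by Beach, Hildebrand and Huchette \cite{BHH}; folding by pairs of
inequalities also appears in \cite{BN}. That a fixed, structured constraint matrix
can host other linear programs is known from the universality theorem of De Loera
and Onn \cite{DO} for three-way transportation problems, and our use of marginal
sums in Section~\ref{sec:D} is in that spirit. Our contributions are the masks
and the embeddings, in particular one that loses only a constant factor in
dimension.

\subsection{Notation}
As in \cite{BLT}, $\Sign(x)$ is the subdifferential of $\norm{\cdot}_1$ at $x$,
and we put $\sign(0)=0$. The \emph{pieces} of a piecewise affine function are the
maximal nondegenerate intervals on which it is affine. Functions on finite sets
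are identified with vectors, and $\One_B$ is the indicator of $B$.

The \emph{characters} of a cube $\{\pm1\}^r$ are the multilinear monomials in its
coordinates. A function on the cube has the expansion
$F=\sum_\chi\hat F(\chi)\chi$, where $\hat F(\chi)$ is the mean of $F\chi$, and
$\spec F$ is the support of $\hat F$. For $N=2^r$, the Walsh--Hadamard matrix
$H_N$ has the entry $\chi(\omega)$ in row $\chi$ and column $\omega$. Thus
$H_NF=N\hat F$ and $H_N^\top H_N=NI$.

Multiplying $A$ or $b$ by a positive number only rescales the graph of $v$.
Permutations and sign changes of the columns of $A$ leave $v$ unchanged.

\section{Iterations and Break Points}\label{sec:prelim}

\subsection{Optimality Conditions and Iteration Count}
A vector $x$ solves \eqref{eq:P} if and only if there is a \emph{certificate}
$y$ with
\begin{equation}\label{eq:oc}
 A^\top y\in\Sign(x)\qquad\text{and}\qquad b-Ax\in\delta\Sign(y).
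\end{equation}
(Our $y$ is the negative of the one in \cite{BLT}.) The algorithm starts with
$x^0=0$ and $\delta^0=\norm{b}_\infty$. Its dual update selects a certificate
$y^{k+1}$ of $x^k$. Its primal update finds the smallest $\delta^{k+1}$, not
below the target, for which $y^{k+1}$ is the certificate of some $x^{k+1}$. It is
shown in \cite[Section~2.5]{BLT} that always $\delta^{k+1}<\delta^k$. We need
nothing else about the method. The upper bound in the next lemma is of the kind
obtained in \cite{Brauer} and is included for completeness.

\begin{lemma}\label{lem:count}
Let \eqref{eq:P} be feasible for the target $\delta<\norm{b}_\infty$. Then the
number of iterations is at least the number of pieces of $v$ on
$[\delta,\norm{b}_\infty]$, and at most $2\cdot3^{m+n}$.
\end{lemma}
\begin{proof}
By duality, $\delta'\mapsto b^\top y^{k+1}-\delta'\norm{y^{k+1}}_1$ is a minorant
of the convex function $v$ that touches it at $\delta^k$ and $\delta^{k+1}$.
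Hence $v$ is affine between these points, which gives the lower bound.

If $\delta^k>0$, the set of certificates of $x^k$ depends only on $\sign(x^k)$ and
on which entries of $b-Ax^k$ equal $\delta^k$ or $-\delta^k$. There are at most
$3^{m+n}$ such patterns. If $x^k$ and $x^l$ with $k<l$ have the same pattern, then
$y^{k+1}$ is a certificate of $x^l$. So $\delta^{k+1}\le\delta^l$, that is,
$l=k+1$. Thus each pattern occurs at most twice.
\end{proof}

We will construct solutions and certificates first and obtain $b$ afterwards.

\begin{lemma}\label{lem:shift}
Let $b^0\in\R^m$, $\sigma\in\{0,\pm1\}^m$ and $K>0$. Suppose that for every
$\lambda\in[1,2]$ there are $x_\lambda,y_\lambda,r_\lambda$ with
\[
 A^\top y_\lambda\in\Sign(x_\lambda),\qquad \sigma\in\Sign(y_\lambda),\qquad
 Ax_\lambda=b^0+\lambda\sigma+r_\lambda,
\]
where $\norm{r_\lambda}_\infty\le K$ and $r_\lambda$ vanishes on the support of
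$\sigma$. Then, for $b=b^0+(K+2)\sigma$, we have
$v(K+2-\lambda)=\norm{x_\lambda}_1$ for all $\lambda\in[1,2]$.
\end{lemma}
\begin{proof}
With $\delta=K+2-\lambda\ge K$, we have $b-Ax_\lambda=\delta\sigma-r_\lambda$.
Since $y_\lambda$ vanishes wherever $\sigma$ does, \eqref{eq:oc} holds.
\end{proof}

\subsection{A Folding Program}\label{sec:fold}
Let $d\ge2$. We collect the variables $T_0,\dots,T_{d-1},V_1,\dots,V_d$ in a
vector $\xi$ and fix the constants $V_0=1$ and $T_d=0$. Consider the following
affine functions, which we call \emph{rows}:
\begin{align*}
 &\text{stage }0: &&\rho_0=\lambda-4-T_0,\\
 &\text{stage }i=1,\dots,d: &&\rho_{i,0}=\lambda+4T_{i-1}-T_i-V_i,\qquad
 \rho_{i,\pm}=\lambda+V_i\mp2V_{i-1}.
\end{align*}
The row $\rho_{1,-}$ is omitted. Each row has the form
$\rho_k=\lambda+\gamma_k+\sum_lc_{kl}\xi_l$ with integers
$\gamma_k,c_{kl}\in[-4,4]$, and the vectors $(c_{kl})_l$ are pairwise distinct.
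Rows of stage $i$ involve only variables with subscript $i-1$ or $i$. The next
lemma gives primal and dual solutions for minimizing $T_0$ subject to
$\rho_k\ge0$ for all $k\ne0$.

\begin{lemma}\label{lem:fold}
For every $\lambda\in[1,2]$ there are $\xi$ and multipliers $\mu_k\ge0$ such that
\begin{enumerate}
\item[(i)] $\norm{\xi}_\infty\le2$, $\rho_0<0$, and $\rho_k\ge0$,
$\mu_k\rho_k=0$ for all $k\ne0$;
\item[(ii)] $\mu_0=1$, $\sum_{k\ne0}\mu_k\le1$, and $\sum_k\mu_kc_{kl}=0$ for
all $l$;
\item[(iii)] as a function of $\lambda$, $T_0$ is piecewise affine with
$2^{d-2}$ pieces.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $V_i=2|V_{i-1}|-\lambda$ and $T_{i-1}=(T_i+V_i-\lambda)/4$ for $1\le i\le d$.
By induction, $|V_i|\le\lambda$ and $-4/3\le T_i\le0$. Hence $\rho_0<0$,
$\rho_{i,0}=0$ and $\rho_{i,\pm}\ge0$. Moreover, $\rho_{i,\varepsilon_i}=0$, where
$\varepsilon_i=1$ if $V_{i-1}\ge0$ and $\varepsilon_i=-1$ otherwise.

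Let $\mu_0=1$, $\mu_{i,0}=4^{-i}$ and $\mu_{i,\varepsilon_i}=\bar\mu_i$, where
$\bar\mu_d=4^{-d}$ and $\bar\mu_i=4^{-i}+2\varepsilon_{i+1}\bar\mu_{i+1}$. All
other multipliers are zero. Backward induction gives
$0<\bar\mu_i<2\cdot4^{-i}$, so $\sum_{k\ne0}\mu_k\le1$. The equation in (ii) for
$V_i$ is the recursion for $\bar\mu_i$, and the one for $T_i$ reads
$4\cdot4^{-i-1}-4^{-i}=0$. This proves (i) and (ii).

The ratios $\vartheta_i=V_i/\lambda$ satisfy $\vartheta_i=2|\vartheta_{i-1}|-1$,
and therefore $2(\vartheta_i-1)=4(\vartheta_{i-1}^2-1)-(\vartheta_i^2-1)$.
Telescoping yields
\[
 T_0=\lambda\sum_{i=1}^d4^{-i}(\vartheta_i-1)
 =\frac12\Big(\frac1\lambda-\lambda\Big)+\frac{\lambda}{2}\,4^{-d}(1-\vartheta_d^2).
\]
Consider the $2^{d-2}+1$ points $\lambda\in[1,2]$ with $1/\lambda\in2^{1-d}\Z$.
Strictly between consecutive ones, none of $V_0,\dots,V_{d-1}$ vanishes, so $T_0$
is affine. At these points $\vartheta_d=\pm1$, so $T_0$ interpolates the strictly
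convex function $(1/\lambda-\lambda)/2$. This proves (iii).
\end{proof}

From now on, $\xi$, $\mu$ and $\rho_k$ take these values, and we suppress their
dependence on $\lambda$.

\section{The Walsh--Hadamard Basis}\label{sec:H}

We first find a tree with linearly many nodes in the cube, together with
characters that couple each node to its children and to nothing else. Then we lay
out the folding program along a walk around this tree and construct the mask.

\subsection{A Tree in the Cube}
Let $h\ge3$, $Q=\{\pm1\}^2$ and $G=Q^h$. We write $g=(g_1,\dots,g_h)$ with
$g_i=(s_i,t_i)$. A character of $G$ is a word of length $h$ in the four letters
$1,s,t,[st]$. We call it \emph{null} if it begins with $s^{j-1}[st]$ for some
$j\ge1$, where $s^{j-1}$ stands for $j-1$ letters $s$. We call it a
\emph{$j$-link} if it begins with $s^{j-1}\,1\,t$.

The \emph{nodes of level} $j\in\{1,\dots,h\}$ are the elements $\nu\in Q^{h-j}$,
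and we write $j(\nu)=j$. A node $u$ of level at least two is \emph{inner} and has
the four children $(q,u)$, $q\in Q$. This defines a tree with $(4^h-4)/3$ edges.
For an inner node $u$, put
\[
 e_u(\nu)=\begin{cases}1&\text{if }\nu=u,\\
 t&\text{if }\nu=((s,t),u),\\ 0&\text{otherwise.}\end{cases}
\]
To a node $\nu$ of level $j$ we attach the set of $2^j$ points
\[
 \Gamma_\nu=\{g:\ s_1=\dots=s_{j-1}=1,\ t_j=1,\ (g_{j+1},\dots,g_h)=\nu\}.
\]
Its \emph{marked point} $g^\nu$ is given by $g_1=\dots=g_{j-1}=(1,-1)$ and
$g_j=(-1,1)$. It lies in no other set $\Gamma_{\nu'}$, because a level $i<j$
would require $t_i=1$ and a level $i>j$ would require $s_j=1$. Let
$\Gamma=\bigcup_\nu\Gamma_\nu$.

\begin{lemma}\label{lem:tree}
There are functions $\Lambda$ and $\Phi_u$ on $G$, one for each inner node $u$,
such that the following holds.
\begin{enumerate}
\item[(i)] $\Lambda$ and $\Phi_u$ vanish at the unmarked points of $\Gamma$, while
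$\Lambda(g^\nu)=2^{j(\nu)}$ and $\Phi_u(g^\nu)=2^{j(\nu)}e_u(\nu)$.
\item[(ii)] All words in $\spec(\Lambda-1)$ are null. If $u$ has level $j+1$, all
words in $\spec\Phi_u$ are null or $j$-links. Moreover, $|\Lambda-1|\le2^h$ and
$\sum_u|\Phi_u|\le2^{h+1}$ on $G$.
\item[(iii)] A null word has mean zero on every $\Gamma_\nu$. The $j$-link
$s^{j-1}\,1\,t\,\chi'$ has mean $\sum_{u:\,j(u)=j+1}\chi'(u)e_u(\nu)$ on
$\Gamma_\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_j=\prod_{i<j}s_i(1-t_i)$. For $u$ of level $j+1$, let $I_u$ be the
indicator of $(g_{j+2},\dots,g_h)=u$. Define
\[
 \Lambda=1-\sum_{j=1}^hP_js_jt_j,\qquad
 \Phi_u=I_u\,t_{j+1}\big(P_j(1-s_jt_j)-P_{j+1}s_{j+1}\big).
\]
The first $j-1$ letters of every word in $\spec P_j$ belong to $\{s,[st]\}$.
Further, $|P_j|\le2^{j-1}$, and the functions $I_u$ of one level have disjoint
supports. This gives (ii).

Let $g\in\Gamma$. There is a first index $i$ with $g_i\ne(1,-1)$, and it
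satisfies $t_i=1$. The point $g$ is marked exactly if $s_i=-1$, and then its node
has level $i$. We have $P_j(g)=2^{j-1}$ for $j\le i$ and $P_j(g)=0$ for $j>i$.
Consequently, $\Lambda(g)=2^{i-1}(1-s_i)$ and, for $u$ of level $j+1$,
\[
 \Phi_u(g)=I_u(g)\,t_{j+1}\cdot\begin{cases}0&\text{if }i<j,\\
 2^{j-1}(1-s_j)&\text{if }i=j,\\ 2^j(1-s_{j+1})&\text{if }i>j.\end{cases}
\]
The last expression vanishes for $i>j+1$, and (i) follows.

Finally, let $\nu$ have level $i$. A word has mean zero on $\Gamma_\nu$ unless its
first $i-1$ letters lie in $\{1,s\}$ and its $i$-th letter lies in $\{1,t\}$. In
that case, the mean is the value of the remaining letters at $\nu$. A null word
satisfies this condition for no $i$, and a $j$-link satisfies it exactly for
$i\in\{j,j+1\}$. This gives (iii).
\end{proof}

\subsection{Embedding the Folding Program}
Let $\nu_0,\dots,\nu_{d+1}$ be a closed walk that starts at a leaf and traverses
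every edge of the tree twice. Thus
\begin{equation}\label{eq:d}
 d=\tfrac23(4^h-4)-1,\qquad\text{and hence}\qquad d-2\ge4^h/2 .
\end{equation}
We use the folding program with this $d$. A row $k$ of stage $i$ is placed at the
node $\nu(k)=\nu_i$. A variable $\xi_l$ with subscript $i$ is \emph{owned} by the
endpoint $u(l)$ of higher level of the edge $\{\nu_i,\nu_{i+1}\}$. So every
variable in row $k$ is owned by $\nu(k)$ or its parent, and no node owns more than
$16$ variables.

We reserve the \emph{ports} $1,\dots,16$ for odd levels and $17,\dots,32$ for even
levels. Each variable receives a port $\kappa(l)$ reserved for the level of its
owner, with distinct ports for variables of the same owner. Then all variables
owned by $\nu(k)$ or its parent have distinct ports. For these variables put
$a_{k,\kappa(l)}=e_{u(l)}(\nu(k))\,c_{kl}$, and let all other entries of
$a_k\in\{-4,\dots,4\}^{32}$ be zero. For every row $k$, every inner node $u$ and
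every port $\kappa$ reserved for the level of $u$, we obtain
\begin{equation}\label{eq:port}
 e_u(\nu(k))\,a_{k\kappa}=\begin{cases}
 c_{kl}&\text{if $u$ owns a variable $\xi_l$ with port $\kappa$},\\
 0&\text{otherwise.}\end{cases}
\end{equation}
Different rows at the same node have different vectors $a_k$. In addition,
$a_0\ne a_k$ for all $k\neq0$. Indeed, only $\rho_0$ and $\rho_{1,+}$ involve a
single variable, and their variables $T_0$ and $V_1$ have different ports because
both occur in $\rho_{1,0}$.

Let $W=\{\pm1\}^{32\times8}$ and $\theta_\kappa(w)=\frac12\sum_{r=1}^8w_{\kappa r}$.
Given $k$, take the point $w$ with $w_{\kappa r}=1$ exactly for
$r\le4+a_{k\kappa}$, and let $W_k$ consist of its eight cyclic shifts in $r$.
They are distinct since $a_k$ has a zero entry. We have
\begin{equation}\label{eq:W}
 \theta_\kappa=a_{k\kappa}\ \text{ on }W_k,\qquad\text{and}\qquad
 w_{\kappa r}\text{ has mean }a_{k\kappa}/4\text{ on }W_k .
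\end{equation}
In particular, rows with different vectors $a_k$ have disjoint sets $W_k$.

Put $\Omega=G\times W$. Let $\cZ$ consist of two kinds of characters of $\Omega$:
the products of a null word with any character of $W$, and the products of a
$j$-link with a coordinate $w_{\kappa r}$ whose port $\kappa$ is reserved for
level $j+1$. Note that $1\notin\cZ$.

\begin{lemma}\label{lem:embed}
There are $C:\Omega\to\Z$ and, for every $\lambda\in[1,2]$, functions $p$ and $f$
on $\Omega$ such that, with $X=C+\lambda+p$,
\begin{enumerate}
\item[(i)] $\spec p\subseteq\cZ$ and $|C|,|p|\le2^{h+9}$;
\item[(ii)] $0\le f\le1$, $\norm{f}_1\le32$, and $\hat f=0$ on $\cZ$;
\item[(iii)] $X\ne0$, $1-2f\in\Sign(X)$, and $\norm{X}_1-32T_0$ is affine in
$\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B_k=\Gamma_{\nu(k)}\times W_k$, $B_k^*=\{g^{\nu(k)}\}\times W_k$ and
$j_k=j(\nu(k))$. By the remarks above, $B_k^*$ meets no $B_{k'}$ with $k'\ne k$,
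and $B_0$ meets no other $B_k$. Define
\[
 p=\lambda(\Lambda-1)+\sum_l\xi_l\,\Phi_{u(l)}\,\theta_{\kappa(l)},\qquad
 f=\sum_k\mu_k2^{1-j_k}\One_{B_k}.
\]
Let $C=2^{j_k}\gamma_k$ on $B_k^*$, $C=0$ on the rest of $\bigcup_kB_k$, and
$C=2^{h+9}$ elsewhere. Lemma~\ref{lem:tree}(ii) shows that $\spec p\subseteq\cZ$
and $|p|\le2\cdot2^h+16\cdot2\cdot4\cdot2^{h+1}\le2^{h+9}$. This proves (i).

Since $j_0=1$, we have $f=1$ on $B_0$. Elsewhere, $f\le\sum_{k\ne0}\mu_k\le1$. The
$k$-th summand of $f$ has total mass $16\mu_k$, so $\norm{f}_1\le32$. By
Lemma~\ref{lem:tree}(iii), $\hat f$ vanishes on characters of the first kind in
$\cZ$. For a character $\chi=(s^{j-1}\,1\,t\,\chi')\,w_{\kappa r}$ of the second
kind, the same lemma and \eqref{eq:W} give
\[
 |\Omega|\,\hat f(\chi)=4\sum_{u:\,j(u)=j+1}\chi'(u)\sum_k\mu_k\,e_u(\nu(k))\,a_{k\kappa}.
\]
Each inner sum vanishes by \eqref{eq:port} and Lemma~\ref{lem:fold}(ii). This
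proves (ii).

By Lemma~\ref{lem:tree}(i), \eqref{eq:port} and \eqref{eq:W}, we have
$X=2^{j_k}\rho_k$ on $B_k^*$ and $X=0$ on the rest of $\bigcup_kB_k$. Outside this
union, $X>0$ and $f=0$. Lemma~\ref{lem:fold}(i) now shows that $f=0$ wherever
$X>0$, and that $X<0$ exactly on $B_0^*$, where $f=1$. So $1-2f\in\Sign(X)$. As
$p$ has mean zero,
\[
 \norm{X}_1=\sum_\Omega X-2\sum_\Omega fX=\sum_\Omega C+|\Omega|\lambda-32\rho_0,
\]
which completes the proof.
\end{proof}

\subsection{The Mask}
Next, we need an integer-valued function whose spectrum is exactly the complement
of $\cZ$ and whose size does not grow with $h$.

\begin{lemma}\label{lem:mask}
There is $\varphi:\Omega\to\Z$ with $|\varphi|\le2^{134}$ such that
$\hat\varphi=0$ on $\cZ$ and $4^{-h}\le|\hat\varphi(\chi)|\le1$ for all
$\chi\notin\cZ$.
\end{lemma}
\begin{proof}
Every character of $G$ begins with exactly one of the following \emph{prefixes}:
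$s^{j-1}\alpha\beta$ with $1\le j\le h-1$ and letters $\alpha\ne s$ and $\beta$,
or $s^{h-1}\beta$ with a letter $\beta$. There are at most $16$ prefixes of each
length, and the prefix determines whether a word is null, a $j$-link, or neither.

For $i<h$, let $E_i$ be the indicator of the conditions $g_{i+1}=(-1,-1)$ and
$g_{i+2}=\dots=g_h=(1,1)$. These functions have disjoint supports. Let $E_h=1$.
For a prefix $\chi$ of length $i$, put $\psi_\chi=\chi E_i$. The spectrum of
$\psi_\chi$ consists of all words that begin with $\chi$, with coefficients
$\pm4^{i-h}$. Let $\varphi_*$ be the sum of the $\psi_\chi$ over the prefixes of
non-null words. For a port $\kappa$, let $\varphi_\kappa$ be the sum over the
prefixes $s^{j-1}\,1\,t$ for which $\kappa$ is reserved for level $j+1$. Then
$|\varphi_*|\le32$ and $|\varphi_\kappa|\le2$.

Split the $256$ coordinates of $W$ into pairs $(w',w'')$, and let $R$ be the
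product of the factors $1+w'+w''-w'w''$. This is a multiple of the standard bent
function: $|R|=2^{128}$ everywhere, and all coefficients of $R$ are $\pm1$. Hence
\[
 \varphi=\varphi_*R-\sum_{\kappa,r}\hat R(w_{\kappa r})\,\varphi_\kappa\,w_{\kappa r}
\]
has the required coefficients, and $|\varphi|\le2^{133}+512$.
\end{proof}

\subsection{The Exponential Lower Bound}

\begin{theorem}\label{thm:H}
Let $c=2^{-394}$, and let $N\ge2^{398}$ be a power of two. For $A=H_N$, there is
$b\in\Z^N$ with $\norm{b}_\infty\le N^2$ such that $v$ has at least $2^{cN}$
pieces on $[N^2/8,\norm{b}_\infty]$. Hence $\ell_1$-\textsc{Houdini} needs at
least $2^{cN}$ iterations for every target $0\le\delta\le N^2/8$. On the other
hand, it needs at most $2\cdot9^N$ iterations for every $b$ and every target.
\end{theorem}
\begin{proof}
Since $|\Omega|=2^{2h+256}$, we can write $N=2L|\Omega|$ with $h\ge3$ and
$L\in\{2^{135},2^{136}\}$. By \eqref{eq:d}, $d-2\ge cN$. Let $\Omega'$ be the
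product of $\Omega$ and a cube with $L$ points, and regard functions on $\Omega$
as functions on $\Omega'$. Choose $\zeta:\Omega'\to\{\pm1\}$ that takes the value
$1$ at exactly $L/2+\varphi(\omega)$ of the points above each $\omega\in\Omega$.
Then $\hat\zeta(\chi)=(2/L)\hat\varphi(\chi)$ for all characters $\chi$ of
$\Omega$. With $z=1-2f$, we claim that
\begin{equation}\label{eq:dom}
 \hat z(1)\ge|\hat\zeta(1)|\qquad\text{and}\qquad
 |\hat z(\chi)|\le|\hat\zeta(\chi)|\quad\text{for all characters }\chi\ne1
 \text{ of }\Omega'.
\end{equation}
Indeed, $\hat z(1)\ge1/2\ge|\hat\zeta(1)|$. For $\chi\ne1$, we have
$\hat z(\chi)=0$ unless $\chi$ is a character of $\Omega$ outside $\cZ$. In that
case, $|\hat z(\chi)|\le64/|\Omega|\le2^{-135}4^{-h}\le|\hat\zeta(\chi)|$.

We identify $\R^N$ with pairs of functions on $\Omega'$. The block form
$H_N=H_2\otimes H_{N/2}$ then reads
\[
 \big(H_N(F,F')\big)_{\chi,\pm}=\tfrac N2\big(\hat F(\chi)\pm\hat F'(\chi)\big).
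\]
Let $S=\sum_{\chi\ne1}\sign(\hat\zeta(\chi))\,\chi$, where $\chi$ runs over the
characters of $\Omega'$, and define
\[
 \sigma=\tfrac2NH_N(1,S),\qquad
 x_\lambda=\tfrac2N\,(X,\ N\zeta+\lambda S),\qquad
 y_\lambda=\tfrac1NH_N(z,\zeta).
\]
We check the assumptions of Lemma~\ref{lem:shift}. First, $\sigma_{1,\pm}=1$ and
$\sigma_{\chi,\pm}=\pm\sign(\hat\zeta(\chi))$ for $\chi\ne1$, so \eqref{eq:dom}
gives $\sigma\in\Sign(y_\lambda)$. Second, $|\lambda S|\le N$, so
$H_N^\top y_\lambda=(z,\zeta)\in\Sign(x_\lambda)$ by Lemma~\ref{lem:embed}(iii).
Third,
\[
 H_Nx_\lambda=b^0+\lambda\sigma+r_\lambda,\qquad\text{where}\quad
 b^0=\tfrac2NH_N(C,N\zeta)\quad\text{and}\quad (r_\lambda)_{\chi,\pm}=\hat p(\chi).
\]
If $\hat p(\chi)\ne0$, then $\chi\in\cZ$ and therefore $\sigma_{\chi,\pm}=0$. Also,
$\norm{r_\lambda}_\infty\le2^{h+9}\le K:=N/2-2$.

Thus $v(N/2-\lambda)=\norm{x_\lambda}_1$ for the data $b'=b^0+\frac N2\sigma$. The
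norm of the second half of $x_\lambda$ is affine in $\lambda$, because $\zeta$ is
a fixed subgradient. By Lemma~\ref{lem:embed}(iii), $\norm{x_\lambda}_1$ is
therefore an affine function plus a positive multiple of $T_0$. So $v$ has
$2^{d-2}$ pieces on $[N/2-2,N/2-1]$. This interval lies below $\norm{b'}_\infty$
since $x_\lambda\ne0$.

Finally, $\norm{b'}_\infty\le2^{h+9}+N+N/2\le2N$, and $b=\frac N2b'$ is integral.
This rescaling moves the interval to the right of $N^2/8$. The statements about
iterations follow from Lemma~\ref{lem:count}.
\end{proof}

\begin{corollary}\label{cor:sparse}
Let $N\ge k\ge2^{398}$ be powers of two. For $A=H_N$, there is $b\in\Z^N$ with
$\norm{b}_\infty\le k^2$ such that all solutions of \eqref{eq:P}, for all
$\delta\ge0$, are supported on one set of $k$ coordinates, and
$\ell_1$-\textsc{Houdini} needs at least $2^{ck}$ iterations for every target
$0\le\delta\le k^2/8$.
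\end{corollary}
\begin{proof}
Take $b'$ from Theorem~\ref{thm:H} for $H_k$. Write $H_N=H_k\otimes H_{N/k}$ and
let $b=b'\otimes\One$. If $(x,y)$ satisfies \eqref{eq:oc} for $(H_k,b')$, then
$(x\otimes(1,0,\dots,0)^\top,\ \frac kN\,y\otimes\One)$ satisfies it for
$(H_N,b)$. So both instances have the same function $v$. Moreover, $H_N^\top$ maps
the new certificate to a vector that vanishes outside $k$ fixed coordinates. By
complementary slackness, so does every optimal solution.
\end{proof}

\section{The Cosine Basis}\label{sec:D}

Let $D_N$ be the orthogonal matrix whose columns are the normalized vectors
$(\cos\frac{\pi(2i+1)j}{2N})_{i=0}^{N-1}$ for $j=0,\dots,N-1$. We follow the same
plan as before. The embedding now uses even functions on a cyclic group, and the
mask is an odd function.

\subsection{Reduction to a Cyclic Group}
For odd $N$, the matrix $D_N$ is a rearranged real Fourier matrix \cite{Hei}. We
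recall the argument. Label row $i$ by the number $\tau=\pm(2i+1)$ with
$\tau\equiv1\pmod4$. These labels form a complete system of residues modulo $N$.
Writing $j=Nj_1+4j_2$ with integers $j_1,j_2$, we get
\[
 \cos\frac{\pi(2i+1)j}{2N}=\cos\Big(\frac{\pi j_1}2+\frac{2\pi\tau j_2}N\Big).
\]
Here $j_1\equiv j\pmod2$ and $4j_2\equiv j\pmod N$, and each pair $\{j,N-j\}$
contains one even and one odd number. After permutations, sign changes of columns
and scaling, $D_N$ thus becomes the matrix $A$ with rows $\tau\in\Z_N$ and columns
\[
 \frac{\sqrt2}N,\qquad \frac2N\cos\frac{2\pi\tau\omega}N,\qquad
 \frac2N\sin\frac{2\pi\tau\omega}N\qquad\Big(\omega=1,\dots,\frac{N-1}2\Big).
\]
For a function $F$ on $\Z_N$, let
$\tilde F(\tau)=\frac1N\sum_\omega F(\omega)(\cos+\sin)(2\pi\tau\omega/N)$ be its
Hartley transform. This transform is invertible, preserves evenness and oddness,
and agrees with the Fourier transform on even functions. For even $F$ and odd
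$F'$, let $[F,F']\in\R^N$ have the entries $F(0)/\sqrt2$, $F(\omega)$ and
$F'(\omega)$ in the three types of columns. Then
\begin{equation}\label{eq:hartley}
 A[F,F']=\tilde F+\tilde F',\qquad \tfrac N2A^\top(\tilde F+\tilde F')=[F,F'].
\end{equation}
Because of the factor $1/\sqrt2$, we will keep the first coordinate of $x$ at
zero.

\subsection{Embedding the Folding Program}
Let $M=1009$ and $(r_1,\dots,r_4)=(5\cdot7,\,11\cdot13,\,17\cdot19,\,23\cdot29)$.
For each $\kappa$, every integer in $[-4,4]$ is a sum of exactly $M$ roots of
unity of order dividing $r_\kappa$. To see this, let $r'<r''$ be the prime factors
of $r_\kappa$. Since $-1$ is a sum of $r'-1$ such roots, at most $88$ roots
represent the integer. The number of missing terms exceeds $r'r''$, so they can be
supplied by complete sets of $r'$-th and $r''$-th roots, each of which sums to
zero.

For $d\ge M$, choose primes with $2d<q_0<4d<q_1<8d$, and let
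$q=3Mq_0q_1r_1r_2r_3r_4$. By the Chinese remainder theorem, we may write the
elements of $\Z_q$ as
\[
 (\alpha_0,\alpha_1,\beta,u,w_1,\dots,w_4)\in
 \Z_{q_0}\times\Z_{q_1}\times\Z_3\times\Z_M\times\Z_{r_1}\times\dots\times\Z_{r_4}.
\]
The variables $V_i,T_i$ receive the ports $1,2$ if $i$ is even and the ports $3,4$
if $i$ is odd. The \emph{axis} of ports $1,2$ is the coordinate $\alpha_0$, and
that of ports $3,4$ is $\alpha_1$. Let $\cZ$ now consist of two kinds of complex
characters of $\Z_q$: those that are trivial in $w$ and nontrivial in $u$, and the
products of $e^{\pm2\pi\mathrm{i}w_\kappa/r_\kappa}$ with any character of the axis
of $\kappa$. We identify $\cZ$ with its set of frequencies in $\Z_q$. Then
$\cZ=-\cZ$ and $0\notin\cZ$.

\begin{lemma}\label{lem:embedD}
There are an even function $C$ on $\Z_q$ and, for every $\lambda\in[1,2]$, even
functions $p$ and $f$ such that, with $X=C+\lambda+p$,
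\begin{enumerate}
\item[(i)] $p$ has only frequencies in $\cZ$ and is bounded uniformly in
$\lambda$;
\item[(ii)] $0\le f\le1$, $\norm{f}_1\le4M$, and $f$ has no frequencies in $\cZ$;
\item[(iii)] $X\ne0$, $X(0)=0$, $1-2f\in\Sign(X)$, and $\norm{X}_1-4MT_0$ is affine
in $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the rows of stage $i$ the \emph{positions} $(\alpha_0,\alpha_1,\beta)$ with
$\alpha_0=1+\lfloor i/2\rfloor$, $\alpha_1=1+\lceil i/2\rceil$ and distinct values
of $\beta$. Since $0<\alpha_0,\alpha_1<q_0/2$, these positions, their negatives
and $(0,0,0)$ are all distinct. The \emph{address} of a variable with subscript
$i$ is the value $1+\lceil i/2\rceil$ on the axis of its port. Only stages $i$ and
$i+1$ are located at this address. They include all rows containing the variable,
and they involve no other variable with the same port.

Let $a_{k\kappa}$ be the coefficient of the variable with port $\kappa$ in row
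$k$, or zero if there is none. Choose maps $w_{k\kappa}:\Z_M\to\Z_{r_\kappa}$ with
$\sum_ue^{2\pi\mathrm{i}w_{k\kappa}(u)/r_\kappa}=a_{k\kappa}$. Let $B_k$ consist of
the $M$ points at the position of row $k$ that satisfy $w_\kappa=w_{k\kappa}(u)$
for all $\kappa$, and put
\[
 f=\sum_k\mu_k\One_{B_k\cup-B_k}.
\]
Characters of the first kind in $\cZ$ sum to zero on each $B_k$. For the second
kind, group the rows by their coordinate on the axis of $\kappa$. In each group,
$\sum_k\mu_ka_{k\kappa}$ either vanishes termwise or equals $\sum_k\mu_kc_{kl}=0$
for some $l$. This proves (ii).

Let $I_l$ indicate that the coordinate on the axis of the port $\kappa(l)$ of
$\xi_l$ equals plus or minus the address of $\xi_l$. The even function
\[
 p'=M\sum_l\xi_l\,I_l\cos\big(2\pi w_{\kappa(l)}/r_{\kappa(l)}\big)
\]
has frequencies of the second kind only, vanishes at $0$, and has mean
$\sum_lc_{kl}\xi_l$ on $B_k$. We define an even function $p''$ of
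$(\alpha_0,\alpha_1,\beta,u)$ as follows. At the position of row $k$ and at its
negative, we choose it so that $p'+p''=\sum_lc_{kl}\xi_l$ on $\pm B_k$. At the
position $(0,0,0)$, it equals $-\lambda\cos(2\pi u/M)$. Elsewhere it is zero. Then
$p''$ has mean zero in $u$ at every position, so it has frequencies of the first
kind only. Thus $p=p'+p''$ satisfies (i).

Let $C=\gamma_k$ on $\pm B_k$, $C(0)=0$, and $C=\sup_\lambda\norm{p}_\infty$
elsewhere. Then $X=\rho_k$ on $\pm B_k$, $X(0)=0$, and $X>0$ elsewhere.
Lemma~\ref{lem:fold}(i) gives $1-2f\in\Sign(X)$, and therefore
$\norm{X}_1=\sum C+q\lambda-4M\rho_0$.
\end{proof}

\subsection{The Mask and the Lower Bound}

\begin{theorem}\label{thm:D}
There is $c'>0$ such that the following holds for infinitely many odd $N$. For
$A=D_N$ and some $b\in\R^N$, the function $v$ has at least
$2^{c'N^{1/3}(\log N)^{-1/6}}$ pieces on $[0,\norm{b}_\infty]$. Hence
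$\ell_1$-\textsc{Houdini} needs at least that many iterations for the target
$\delta=0$.
\end{theorem}
\begin{proof}
Let $d$ be large, $\epsilon=(4q\ln(4q))^{-1/2}$, and $N=qL$, where $L$ is the
smallest odd integer with $L\ge4/\epsilon$. We work with the matrix $A$ from
\eqref{eq:hartley}. Functions on $\Z_q$ are extended periodically to $\Z_N$, which
multiplies their frequencies by $L$. Consider
\[
 \varphi(\omega)=2\epsilon\sum_{0<\tau<q/2,\ \tau\notin\cZ}\pm\sin(2\pi\tau\omega/q)
\]
with independent uniform signs. By Hoeffding's inequality, $|\varphi(\omega)|>1$
has probability at most $1/(2q)$ for each $\omega\in\Z_q$. We fix signs with
$|\varphi|\le1$.

Choose an odd function $\zeta':\Z_N\to[-1,1]$ that, on each residue class
$\omega$ modulo $q$, has mean $\varphi(\omega)$ and at most one entry other than
$\pm1$. To do so, choose the values on one class of each pair $\pm\omega\ne0$ and
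extend oddly; on the class $0$, use any odd function that is $\pm1$ away from the
point $0$. Then $\tilde\zeta'=\tilde\varphi$ at all multiples of $L$. In
particular, $\zeta'$ belongs to the polytope
\[
 \{\zeta\text{ odd}:\ |\zeta|\le1,\ \ \tilde\zeta=0\text{ on }L\cZ,\ \
 \zeta=\zeta'\text{ wherever }|\zeta'|=1\}.
\]
Let $\zeta$ be a vertex of this polytope. It differs from $\zeta'$ in at most $q$
entries, so $|\tilde\zeta-\tilde\zeta'|\le2q/N\le\epsilon/2$. Hence
$|\tilde\zeta(L\tau)|\ge\epsilon/2$ for $\tau\in\Z_q\setminus(\cZ\cup\{0\})$. For
$z=1-2f$, Lemma~\ref{lem:embedD}(ii) shows that $|\tilde z|\le8M/q\le\epsilon/2$ at
these frequencies, and that $\tilde z$ vanishes at all other nonzero frequencies.
Also, $\tilde z(0)>0=\tilde\zeta(0)$. Therefore
\[
 \sigma:=\One_{\{0\}}+\sign(\tilde\zeta)\ \in\ \Sign(y_\lambda)\qquad\text{for}\qquad
 y_\lambda:=\tfrac N2(\tilde z+\tilde\zeta).
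\]

Let $J=\{\omega:|\zeta(\omega)|<1\}$. Since $\zeta$ is a vertex, no nonzero odd
function supported on $J$ is orthogonal to all sines with frequencies in $L\cZ$.
So the restrictions of these sines to $J$ span the odd functions on $J$.
Consequently, there is an odd function $S$ with $S=0$ on $J$ and
$\tilde S=\sign(\tilde\zeta)$ outside $L\cZ$. Put
\[
 Y=2\norm{S}_\infty\,\zeta\,\One_{\Z_N\setminus J},\qquad
 x_\lambda=[X,\ Y+\lambda S].
\]
We have $\zeta\in\Sign(Y+\lambda S)$, $z\in\Sign(X)$ and $X(0)=0$. By
\eqref{eq:hartley}, it follows that $A^\top y_\lambda=[z,\zeta]\in\Sign(x_\lambda)$
and
\[
 Ax_\lambda=(\tilde C+\tilde Y)+\lambda\sigma+r_\lambda,\qquad
 r_\lambda=\tilde p+\lambda\big(\tilde S-\sign(\tilde\zeta)\big).
\]
The vector $r_\lambda$ is bounded uniformly in $\lambda$ and supported on $L\cZ$,
where $\sigma=0$. So Lemma~\ref{lem:shift} applies. As before, $x_\lambda\ne0$,
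and $\norm{x_\lambda}_1$ is an affine function plus a positive multiple of $T_0$.
Thus $v$ has at least $2^{d-2}$ pieces on $[0,\norm{b}_\infty]$. Finally,
$q=\Theta(d^2)$ gives $N=\Theta(d^3\sqrt{\log d})$, and Lemma~\ref{lem:count}
completes the proof.
\end{proof}

\section{Extensions and Conclusion}\label{sec:concl}

The finite termination theorem of \cite{BLT} cannot be improved to a
subexponential bound by assuming that $A$ is orthogonal, that its entries have
equal magnitude, and that the data are quantized to $O(\log N)$ bits. Nor can a
different update rule help, since our bounds concern $v$ itself. They apply
equally to the parametric simplex method, as $v$ is affine wherever one basis
stays optimal. More generally, the $\ell_1$-norm has at most $N+1$ pieces along a
segment. So in Theorem~\ref{thm:H}, every piecewise affine path of solutions has at
least $2^{cN}/(N+1)$ segments.

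For $A=H_N$, the value $v(\delta)$ is the $\delta$-approximate spectral norm of
$b$, viewed as a function on the cube; see, e.g., \cite{AFH}. Theorem~\ref{thm:H}
thus yields integer-valued functions of $r$ Boolean variables, bounded by $4^r$,
whose approximate spectral norm has $2^{\Omega(2^r)}$ break points as a function
of the error.

Our constants are far too small to say anything about practical dimensions, and
the results do not conflict with the good performance observed in \cite{BLT}. For
the cosine basis, we treat only special odd orders and real data, and a gap to the
upper bound remains. We leave open whether $D_N$ admits $2^{\Omega(N)}$ break
points, in particular when $N$ is a power of two, and whether
Theorem~\ref{thm:H} has an analogue for one-bit data $b\in\{\pm1\}^N$.

\begin{thebibliography}{99}
\bibitem{AFH} A. Ada, O. Fawzi, H. Hatami: Spectral norm of symmetric functions.
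arXiv:1205.5282 (2012)
\bibitem{BHH} B. Beach, R. Hildebrand, J. Huchette: Compact mixed-integer
programming relaxations in quadratic optimization. arXiv:2011.08823 (2020)
\bibitem{BN} A. Ben-Tal, A. Nemirovski: On polyhedral approximations of the
second-order cone. Math. Oper. Res. 26 (2001)
\bibitem{Brauer} C. Brauer: Homotopy Methods for Linear Optimization Problems with
Sparsity Penalty and Applications. Dissertation, TU Braunschweig (2018)
\bibitem{BGL} C. Brauer, T. Gerkmann, D. Lorenz: Sparse reconstruction of
quantized speech signals. Proc. ICASSP (2016)
\bibitem{BL} C. Brauer, D. Lorenz: Complexity and applications of the homotopy
principle for uniformly constrained sparse minimization. Appl. Math. Optim. 82
(2020)
\bibitem{BLT} C. Brauer, D. A. Lorenz, A. M. Tillmann: A primal-dual homotopy
algorithm for $\ell_1$-minimization with $\ell_\infty$-constraints.
arXiv:1610.10022 (2016)
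\bibitem{DO} J. A. De Loera, S. Onn: All linear and integer programs are slim
3-way transportation programs. SIAM J. Optim. 17 (2006)
\bibitem{Hei} M. T. Heideman: Computation of an odd-length DCT from a real-valued
DFT of the same length. IEEE Trans. Signal Process. 40 (1992)
\bibitem{KM} V. Klee, G. J. Minty: How good is the simplex algorithm? In:
Inequalities III, Academic Press (1972)
\bibitem{MY} J. Mairal, B. Yu: Complexity analysis of the Lasso regularization
path. Proc. ICML (2012), arXiv:1205.0079
\bibitem{Murty} K. G. Murty: Computational complexity of parametric linear
programming. Math. Program. 19 (1980)
\bibitem{Yar} D. Yarotsky: Error bounds for approximations with deep ReLU
networks. Neural Networks 94 (2017)
\end{thebibliography}

\end{document}
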